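# The Exact Order of Accuracy of Tikhonov's Regularization by Matrix Correction for a Pair of Dual Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines the worst-case accuracy of a regularization problem formulated by Erokhin, Krasnikov, Volkov and Khvostov. The matrix, right-hand side and objective vector of an approximate linear program are corrected within Euclidean error bounds $\mu,\delta_b,\delta_c$ so that the primal–dual solution has the least norm. For a fixed solvable exact pair and $\varepsilon=\mu+\delta_b+\delta_c\to0$, the primal error is $O(\varepsilon+(\mu\delta_c)^{1/3})$ and the dual error is $O(\varepsilon+(\mu\delta_b)^{1/3})$. The resulting exponent $2/3$ is attained by a $2\times2$ example. Necessary and sufficient conditions are given for the presence of each cube-root term. Hence, for equal error bounds, the worst-case order of every solvable pair whose two normal solutions are nonzero is exactly $1$ or exactly $2/3$. The order $1$ is restored if the matrix error is overestimated by a fixed factor.

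**Keywords:** dual linear programs, matrix correction, Tikhonov regularization, normal solution, rate of convergence, lower bound.

## 1 Introduction

For $A\in R^{m\times n}$, $b\in R^m$, $c\in R^n$, let $L(A,b,c)$ be the linear program $Ax=b$, $x\ge0$, $c^{\mathrm T}x\to\max$, and let $L^*(A,b,c)$ be its dual $A^{\mathrm T}u\ge c$, $b^{\mathrm T}u\to\min$. Their sets of optimal solutions are denoted by $X_{opt}(A,b,c)$ and $U_{opt}(A,b,c)$. The pair is **proper** if both programs are solvable. All norms and inner products, including those of matrices, are Euclidean.

Fix a proper **exact pair** with data $A_0,b_0,c_0$. Its primal and dual solutions of least norm, $x_0$ and $u_0$, are called **normal**. Suppose that only approximate data are available:

$$\|A-A_0\|\le\mu,\quad\|b-b_0\|\le\delta_b,\quad\|c-c_0\|\le\delta_c,\qquad\mu>0,\ \ \delta_b,\delta_c\ge0.\tag{1}$$

The approximate pair may be improper. Paper [1] formulates the following regularization problem in the unknowns $x,u,H,h_b,h_c$:

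$$\begin{gathered}R(\mu,\delta_b,\delta_c):\quad x\in X_{opt}(A+H,b+h_b,c+h_c),\quad u\in U_{opt}(A+H,b+h_b,c+h_c),\\ \|H\|\le\mu,\quad\|h_b\|\le\delta_b,\quad\|h_c\|\le\delta_c,\qquad\|x\|^2+\|u\|^2\to\min.\end{gathered}$$

Let $\Delta_x$ and $\Delta_u$ be the suprema of $\|x-x_0\|$ and $\|u-u_0\|$ over all data satisfying (1) and all solutions of $R$. Put $\varepsilon=\mu+\delta_b+\delta_c$. We write $f\lesssim g$, or $f=O(g)$, for a bound by $Cg$ that holds for all small $\varepsilon$, where $C$ and the threshold depend only on the exact pair. A two-sided bound is written $f\asymp g$.

Papers [1–3] give explicit formulas for the minimal correction that makes prescribed vectors $x,u$ optimal. The accuracy of $R$ is not estimated in [1].

The stable computation of normal solutions of linear programs goes back to Tikhonov [4]. In [5] he posed the prototype of $R$ for one system of linear equations, which was studied further in [6]. Linear programs with an approximate matrix are also the subject of [7].

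Paper [8] estimates the accuracy of a different procedure, the pointwise residual method, whose auxiliary problem is a linear program. Paper [9] gives error bounds for regularized linear programs with a perturbed right-hand side.

Hoffman's lemma [10], combined with the usual quadratic growth argument [11], gives $\Delta_x+\Delta_u\lesssim\varepsilon^{1/2}$. We know of no better published estimate for $R$. Our lower bound uses two successive tangencies, a mechanism related to the Hölder error bounds for convex quadratic systems in [12]. The exponent $2/3$ also occurs, for a different reason, as the saturation order of Tikhonov's penalty method for operator equations [13].

The present work finds the exact order. For every proper pair with $x_0\ne0$ and $u_0\ne0$ we prove that

$$\Delta_x+\Delta_u\asymp\varepsilon+\chi_X(\mu\delta_c)^{1/3}+\chi_U(\mu\delta_b)^{1/3},\tag{2}$$

where $\chi_X,\chi_U\in\{0,1\}$ are determined explicitly by the exact optimal sets. If $x_0=0$ or $u_0=0$, the error is $O(\varepsilon)$. No rank or nondegeneracy assumption is made.

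## 2 Admissible corrections and a decomposition of the error

We use two known facts.

**Lemma 1** [5]. For $x\ne0$, the matrix $H=rx^{\mathrm T}/\|x\|^2$ satisfies $Hx=r$ and has norm $\|r\|/\|x\|$.

**Lemma 2** [10]. The distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the norm of its violations. The constant depends only on the matrix of the system.

It is convenient to measure corrections from the exact data. Put $E_A=A-A_0$, $E_b=b-b_0$, $E_c=c-c_0$. A vector $z=(x,u)$ is feasible for $R$, or **admissible**, if and only if there are $F,p,q$ and $v$ such that

$$\|F-E_A\|\le\mu,\qquad\|p-E_b\|\le\delta_b,\qquad\|q-E_c\|\le\delta_c,\tag{3}$$

$$(A_0+F)x=b_0+p,\quad(A_0+F)^{\mathrm T}u-v=c_0+q,\quad x,v\ge0,\quad x^{\mathrm T}v=0.\tag{4}$$

Each ball in (3) contains zero. Thus the inequality

$$\|F\|^2\le2\langle F,E_A\rangle\tag{5}$$

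is sufficient for $F$ to lie in its ball. It is also necessary when $\|E_A\|=\mu$. The same test applies to $p$ and $q$.

Let $z_0=(x_0,u_0)$, $v_0=A_0^{\mathrm T}u_0-c_0$ and $J=\{j:x_{0j}=v_{0j}=0\}$. The cones of feasible directions of the exact optimal sets at $x_0$ and $u_0$ are

$$P=\{\xi:\ A_0\xi=0,\ \ \xi_j=0\text{ if }v_{0j}>0,\ \ \xi_j\ge0\text{ if }j\in J\},$$

$$Q=\{\eta:\ (A_0^{\mathrm T}\eta)_j=0\text{ if }x_{0j}>0,\ \ (A_0^{\mathrm T}\eta)_j\ge0\text{ if }j\in J\}.$$

For $\xi\in P$ and $\eta\in Q$ we have $c_0^{\mathrm T}\xi=b_0^{\mathrm T}\eta=0$. By normality, $x_0^{\mathrm T}\xi\ge0$ and $u_0^{\mathrm T}\eta\ge0$. Also, $x_0\ne0$ implies $A_0x_0=b_0\ne0$, and $u_0\ne0$ implies $c_0\ne0$.

The admissible set is closed and contains $z_0$, so $R$ is solvable. For a solution $z$ and corresponding $F,p,q,v$, put

$$\alpha=\|F\|,\quad\beta=\|p\|,\quad\gamma=\|q\|,\quad s=\max(\alpha,\beta,\gamma),$$

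$$t=\|z-z_0\|,\quad G=\|z_0\|^2-\|z\|^2\ge0,\quad S=\operatorname{supp}x,\quad S'=\operatorname{supp}v.$$

By (1) and (3), $\alpha\le2\mu$ and $s\le2\varepsilon$.

**Lemma 3.** As $\varepsilon\to0$, we have $t\to0$ uniformly. For small $\varepsilon$, $\operatorname{supp}x_0\subseteq S$ and $\operatorname{supp}v_0\subseteq S'$. There is a decomposition

$$(x-x_0,\ u-u_0,\ v-v_0)=(\zeta_x,\zeta_u,\zeta_v)+(w_x,w_u,w_v)$$

in which each coordinate of either summand lies between zero and the corresponding coordinate of the left-hand side. It satisfies $\zeta_x\in P$, $\zeta_u\in Q$, $A_0^{\mathrm T}\zeta_u=\zeta_v$ and

$$A_0w_x=p-Fx,\quad A_0^{\mathrm T}w_u-w_v=q-F^{\mathrm T}u,\quad\|w_x\|\lesssim\alpha+\beta,\quad\|w_u\|\lesssim\alpha+\gamma,\tag{6}$$

$$G+t^2+x_0^{\mathrm T}\zeta_x+u_0^{\mathrm T}\zeta_u\lesssim s.\tag{7}$$

All four terms on the left of (7) are nonnegative. If $F=0$, then $t\lesssim\varepsilon$.

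**Proof.** By (4), a limit point of solutions as $\varepsilon\to0$ solves the exact pair. Its norm is at most $\|z_0\|$, so it equals $z_0$. Thus $z\to z_0$ and $v\to v_0$ uniformly, which gives the inclusions.

The decomposition is of the sign-preserving type familiar from proximity theorems [14]. Consider the two equations in (6), together with the requirement that each coordinate of $(w_x,w_u,w_v)$ lie between zero and that of $(x-x_0,u-u_0,v-v_0)$. The latter vector solves this system, and zero violates only the equations. Lemma 2, applied separately to the primal and dual parts, gives (6).

The vectors $x_0+\zeta_x$ and $v_0+\zeta_v$ are nonnegative and are supported in the disjoint sets $S$ and $S'$. Hence $(x_0+\zeta_x,u_0+\zeta_u)$ solves the exact pair, so $\zeta_x\in P$ and $\zeta_u\in Q$. Write $\zeta=(\zeta_x,\zeta_u)$ and $w=(w_x,w_u)$. The identity $G+t^2+2\langle z_0,\zeta\rangle=-2\langle z_0,w\rangle$ proves (7).

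If $F=0$, then $z_0+w$ is admissible. Since $\langle z_0+w,\zeta\rangle\ge0$, we have $\|z\|^2\ge\|z_0+w\|^2+\|\zeta\|^2$. Therefore $\zeta=0$. ∎

**Remark.** If $x_0=0$, then $b_0=0$, and $(0,u)$ is admissible with the correction $(F,0,q)$. Hence $x=0$, and we agree to take $p=0$. If $u_0=0$, then $v_0=-c_0$ and $x^{\mathrm T}v_0=0$, so $(x,0)$ is admissible with $(F,p,0)$. Hence $u=0$, and we agree to take $q=0$, $v=v_0$. If $z_0=0$, then $z=0$, so from now on we assume $z_0\ne0$.

## 3 Multipliers of the regularization problem and an upper bound for its error

Below, a fraction $\beta^2/\delta_b$ or $\gamma^2/\delta_c$ with zero denominator is read as zero, and $a_+=\max(a,0)$.

**Lemma 4.** Let $F\ne0$ and let $\varepsilon$ be small. There are $y\in R^m$, $d\in R^n$ and $\nu_A,\nu_b,\nu_c\ge0$ such that, with $M=yx^{\mathrm T}-ud^{\mathrm T}$,

$$\big(x+(A_0+F)^{\mathrm T}y\big)_j=0\ \ (j\in S),\qquad(A_0+F)d=u,\qquad d_j=0\ \ (j\in S'),\tag{8}$$

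$$\begin{aligned}\nu_AE_A&=M+\nu_AF,&\quad\nu_A\mu&=\|M\|,\\ \nu_bE_b&=-y+\nu_bp,&\nu_b\delta_b&=\|y\|\quad(\text{if }\delta_b>0),\\ \nu_cE_c&=d+\nu_cq,&\nu_c\delta_c&=\|d\|\quad(\text{if }\delta_c>0).\end{aligned}\tag{9}$$

Here $y=0$ if $x_0=0$, and $d=0$ if $u_0=0$. Furthermore,

$$\|\zeta_x\|^2\le-y^{\mathrm T}F\zeta_x,\qquad\|\zeta_u\|^2\le\zeta_u^{\mathrm T}Fd,\tag{10}$$

$$\alpha\|y\|\lesssim\varepsilon+\frac\mu\alpha(u^{\mathrm T}Fd)_+\lesssim\varepsilon+\mu\|d\|,\qquad\alpha\|d\|\lesssim\varepsilon+\mu\|y\|,\tag{11}$$

$$\begin{aligned}s=\alpha&\ \Rightarrow\ s(\|y\|+\|d\|)\lesssim\mu,\\ s=\beta&\ \Rightarrow\ s\|y\|\lesssim\delta_b,\\ s=\gamma&\ \Rightarrow\ s\|d\|\lesssim\delta_c.\end{aligned}\tag{12}$$

**Proof.** Fix the zero coordinates of $x$ and $v$, and fix $p$ or $q$ if its error bound is zero. Our solution is then a local minimum of $\|z\|^2/2$ subject only to (3) and the two vector equations in (4).

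Apply the Fritz John rule [15]. Let $\lambda\ge0$ be the multiplier of the objective, $y$ and $-d$ those of the equations, and $\nu_A,\nu_b,\nu_c$ those of the constraints (3), squared and halved. If $x_0=0$, we fix $x=0$, $p=0$, omit the first equation, which holds identically, and put $y=0$, $\nu_b=0$. If $u_0=0$, we treat $u,v,q$ and the second equation in the same way.

The rule gives (9), and it gives (8) with $\lambda x,\lambda u$ in place of $x,u$. By (9), $(\lambda,y,d)\ne0$.

First we show that

$$\|y\|+\|d\|\lesssim\|M\|+\lambda.\tag{13}$$

This is immediate if $x_0=0$ or $u_0=0$. Otherwise put $b'=b_0+p$. Then

$$M(A_0+F)^{\mathrm T}b'=\|b'\|^2y-\lambda(u^{\mathrm T}b')u,$$

which bounds $y$ because $b_0\ne0$. The equality $ud^{\mathrm T}=yx^{\mathrm T}-M$ then bounds $d$.

By (1) and (9), $\|M+\nu_AF\|\le\|M\|$, and similarly for the other two blocks. Squaring gives

$$u^{\mathrm T}Fd-y^{\mathrm T}Fx\ge\frac{\|M\|\alpha^2}{2\mu},\qquad y^{\mathrm T}p\ge\frac{\|y\|\beta^2}{2\delta_b},\qquad-d^{\mathrm T}q\ge\frac{\|d\|\gamma^2}{2\delta_c}.\tag{14}$$

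The vectors $w_x$ and $w_v$ are supported in $S$ and $S'$. Multiplying the three relations (8) by $w_x,w_u,w_v$ and using (6), we obtain

$$y^{\mathrm T}(p-Fx)\lesssim(\lambda+\alpha\|y\|)(\alpha+\beta),\qquad d^{\mathrm T}(F^{\mathrm T}u-q)\lesssim(\lambda+\alpha\|d\|)(\alpha+\gamma).\tag{15}$$

Put $\Phi_y=\|y\|(\alpha^2/\mu+\beta^2/\delta_b)$ and $\Phi_d=\|d\|(\alpha^2/\mu+\gamma^2/\delta_c)$. By the Cauchy–Schwarz inequality,

$$\|y\|(\alpha+\beta)^2\le\varepsilon\Phi_y,\qquad\|d\|(\alpha+\gamma)^2\le\varepsilon\Phi_d.\tag{16}$$

Form three sums of the inequalities (14): the first and second, the first and third, and all three. Estimate them by (13), (15) and $\alpha^2/\mu\le2\alpha$. By (16), the terms $\alpha\|y\|(\alpha+\beta)$ and $\alpha\|d\|(\alpha+\gamma)$ are absorbed into $\Phi_y$ and $\Phi_d$ for small $\varepsilon$. The results are

$$\Phi_y\lesssim\lambda(\alpha+\beta)+(u^{\mathrm T}Fd)_+,\qquad\Phi_d\lesssim\lambda(\alpha+\gamma)+\alpha\|y\|,\qquad\Phi_y+\Phi_d\lesssim\lambda s.\tag{17}$$

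As $\alpha>0$, the last inequality excludes $\lambda=0$. Normalize $\lambda=1$. This proves (8), and the same inequality gives (12).

By the first inequality in (17), either $\Phi_y\lesssim\alpha+\beta$ or $\Phi_y\lesssim(u^{\mathrm T}Fd)_+$. In the first case (16) gives $\alpha\|y\|\lesssim\varepsilon$. In the second, $\alpha\|y\|\lesssim\mu(u^{\mathrm T}Fd)_+/\alpha$. The same argument for $\Phi_d$ completes (11).

Finally, multiplication of (8) by $\zeta_x,\zeta_u,\zeta_v$ gives $x^{\mathrm T}\zeta_x=-y^{\mathrm T}F\zeta_x$ and $u^{\mathrm T}\zeta_u=\zeta_u^{\mathrm T}Fd$. Since $(x_0+w_x)^{\mathrm T}\zeta_x\ge0$ and $(u_0+w_u)^{\mathrm T}\zeta_u\ge0$, (10) follows. ∎

**Theorem 1.** For every proper exact pair,

$$\Delta_x\lesssim\varepsilon+(\mu\delta_c)^{1/3},\qquad\Delta_u\lesssim\varepsilon+(\mu\delta_b)^{1/3}.$$

If $x_0=0$ or $u_0=0$, then $\Delta_x+\Delta_u\lesssim\varepsilon$.

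**Proof.** By Lemma 3 we may assume $F\ne0$ and $t>0$. From (6) and (10),

$$\|x-x_0\|\lesssim\varepsilon+\alpha\|y\|,\qquad\|u-u_0\|\lesssim\varepsilon+\alpha\|d\|.$$

If $y=0$ or $d=0$, then (11) makes both errors $O(\varepsilon)$. This proves the last assertion.

If $s=\alpha$ or $s=\beta$, then $\alpha\|y\|\lesssim\varepsilon$ by (12). If $s=\gamma$, then $\alpha\|y\|\lesssim\varepsilon+\mu\delta_c/s$ by (11) and (12). The same reasoning applies to $d$. Together with (7), this yields

$$\|x-x_0\|\lesssim\varepsilon+\frac{\mu\delta_c}{G+t^2},\qquad\|u-u_0\|\lesssim\varepsilon+\frac{\mu\delta_b}{G+t^2}.\tag{18}$$

Since $G\ge0$ and $t\ge\|x-x_0\|$, either $\|x-x_0\|\lesssim\varepsilon$ or $\|x-x_0\|^3\lesssim\mu\delta_c$. The estimate for $u$ follows in the same way. ∎

**Corollary 1.** Let the exact pair be proper.

1) If, in addition to (1), $\|A-A_0\|\le(1-\theta)\mu$ with $0<\theta\le1$, then every solution of $R$ has error $t\lesssim\varepsilon/\theta$.

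2) Replace (1) by $\|E_A\|^2+\|E_b\|^2+\|E_c\|^2\le\varepsilon^2$, and replace the three bounds in $R$ by $\|H\|^2+\|h_b\|^2+\|h_c\|^2\le\varepsilon^2$. Then every solution has error $t\lesssim\varepsilon$.

**Proof.** 1) For $\sigma=\theta\mu/\|A_0\|$, the correction $(\sigma A_0,0,0)$ makes $z_0/(1+\sigma)$ admissible. Thus $G\gtrsim\theta\mu$, and (18) applies.

2) Lemma 3 and (15) are unchanged, and we may assume $F\neq0$. The Fritz John rule now has a single ball multiplier $\nu$, with $\nu\varepsilon=\|(M,y,d)\|$. As before, the sum of the three left-hand sides in (14) is at least $\nu s^2/2$. With $N=\|y\|+\|d\|$, (15) gives $Ns^2/\varepsilon\lesssim\lambda s+Ns^2$, so $Ns\lesssim\lambda\varepsilon$. Hence we may take $\lambda=1$, and (10) gives $\|\zeta\|\le\alpha N\lesssim\varepsilon$. ∎

## 4 Approximate data for which the upper bound is attained

Consider two conditions on the exact pair.

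**Condition X.** We have $x_0\ne0$, $u_0\ne0$, and there are unit vectors $\xi,\xi'\in P$, $\eta\in Q$ with $x_0^{\mathrm T}\xi=0$ and $(\xi',\eta)\ne(\xi,\,u_0/\|u_0\|)$.

**Condition U.** We have $x_0\ne0$, $u_0\ne0$, and there are unit vectors $\xi\in P$, $\eta\in Q$ with $u_0^{\mathrm T}\eta=0$.

The data constructed below allow no nonzero $F,p,q$ while $x=x_0$. Moving $x$ a distance $r$ along the optimal set raises the objective by $r^2$. This move permits a matrix $F$ of size $\mu r$, which in turn permits a vector $q$ of size $(\mu\delta_cr)^{1/2}$. The latter lowers the objective by a comparable amount. The two effects balance at $r\asymp(\mu\delta_c)^{1/3}$.

**Theorem 2.** Under Condition X, $\Delta_x\gtrsim(\mu\delta_c)^{1/3}$ whenever $(\mu\delta_c)^{1/3}\ge\varepsilon$. Under Condition U, $\Delta_u\gtrsim(\mu\delta_b)^{1/3}$ whenever $(\mu\delta_b)^{1/3}\ge\varepsilon$.

**Proof.** By (4) and the inclusions in Lemma 3, every solution satisfies

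$$\eta^{\mathrm T}(p-Fx)=(A_0^{\mathrm T}\eta)^{\mathrm T}x\ge0\quad(\eta\in Q),\qquad\xi^{\mathrm T}(F^{\mathrm T}u-q)=\xi^{\mathrm T}v\ge0\quad(\xi\in P).\tag{19}$$

*Condition X.* Put $\omega=(\mu\delta_c)^{1/3}$ and choose the data errors

$$E_A=\mu\,\eta x_0^{\mathrm T}/\|x_0\|,\qquad E_b=-\delta_b\eta,\qquad E_c=\delta_c\xi'.\tag{20}$$

Let $t_x=\|x-x_0\|$ for a solution of $R$. For these data the test (5) is necessary. With (19) it gives

$$\frac{\|x_0\|\alpha^2}{2\mu}+\frac{\beta^2}{2\delta_b}\le\eta^{\mathrm T}(Fx_0-p)\le\alpha t_x,\qquad\gamma^2\le2\delta_c\,q^{\mathrm T}\xi'\le2\delta_c\,u^{\mathrm T}F\xi'.$$

Hence $\alpha\lesssim\mu t_x$, $\beta\lesssim\varepsilon t_x$ and $\gamma^2\lesssim\omega^3t_x$. By (7) and $\varepsilon\le\omega$,

$$G\lesssim\omega t_x+(\omega^3t_x)^{1/2}.\tag{21}$$

It remains to construct an admissible point showing that $G\gtrsim\omega^2$, since (21) then forces $t_x\gtrsim\omega$.

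The unit matrices $u_0\xi'^{\mathrm T}/\|u_0\|$ and $\eta\xi^{\mathrm T}$ are distinct, by Condition X and $u_0^{\mathrm T}\eta\ge0$. Their difference $W$ therefore satisfies

$$u_0^{\mathrm T}W\xi'>0,\qquad\eta^{\mathrm T}W\xi<0.$$

We have $\xi,\xi'\in\ker A_0$ and $x_0\notin\ker A_0$. Thus we can modify $W$, without changing it on $\ker A_0$, so that also $Wx_0=0$. For $r,\sigma,\kappa>0$ put

$$x'=x_0+r\xi,\qquad u'=(1-\sigma)u_0,$$

$$F'=\kappa\mu r\Big(W-r\,\frac{W\xi\,x_0^{\mathrm T}}{\|x_0\|^2}\Big),\qquad p'=0,\qquad q'=-\sigma c_0+F'^{\mathrm T}u'.$$

Then $F'x'=0$. For small $r$ and $\sigma$, conditions (4) hold with slack $(1-\sigma)v_0$.

We have $\langle F',E_A\rangle\asymp\kappa\mu^2r^2$ and $\|F'\|^2\lesssim\kappa^2\mu^2r^2$. Fix a constant $\kappa$ so small that $F'$ passes the test (5). Next,

$$\langle q',E_c\rangle\gtrsim\delta_c\mu r,\qquad\|q'\|^2\lesssim\sigma^2+\mu^2r^2.$$

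Take $r=\theta\omega$ and $\sigma=\kappa'(\mu\delta_cr)^{1/2}$. Since $\mu\le\omega$, we have $\mu r\le\theta\delta_c$. So $q'$ passes the test for a small constant $\kappa'>0$ and all small $\theta>0$. Consequently

$$G\ge\sigma\|u_0\|^2-r^2=\big(\kappa'\|u_0\|^2\theta^{1/2}-\theta^2\big)\omega^2,$$

and a small fixed $\theta$ gives $G\gtrsim\omega^2$.

*Condition U.* Put $\omega=(\mu\delta_b)^{1/3}$ and $t_u=\|u-u_0\|$, and choose

$$E_A=-\mu\,u_0\xi^{\mathrm T}/\|u_0\|,\qquad E_b=-\delta_b\eta,\qquad E_c=\delta_c\xi.$$

Now (5) and (19) give

$$\frac{\|u_0\|\alpha^2}{2\mu}+\frac{\gamma^2}{2\delta_c}\le\xi^{\mathrm T}(q-F^{\mathrm T}u_0)\le\alpha t_u,\qquad\beta^2\le-2\delta_b\,\eta^{\mathrm T}Fx.$$

Thus (21) holds with $t_u$ in place of $t_x$. As $\xi$ and $x_0$ are linearly independent, there is a vector $k$ with $k^{\mathrm T}\xi=1$ and $k^{\mathrm T}x_0=-1$. Put

$$u'=u_0+r\eta,\qquad x'=(1-\sigma)x_0,$$

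$$F'=\kappa\mu r\big(\eta-ru_0/\|u_0\|^2\big)k^{\mathrm T},\qquad p'=-\sigma b_0+F'x',\qquad q'=0.$$

Then $F'^{\mathrm T}u'=0$, so (4) holds for small $r,\sigma$. Moreover, $\langle F',E_A\rangle\asymp\kappa\mu^2r^2$ and $\langle p',E_b\rangle=(1-\sigma)\kappa\delta_b\mu r$. The previous choice of parameters, with $\delta_b$ in place of $\delta_c$, gives $G\ge\sigma\|x_0\|^2-r^2\gtrsim\omega^2$. ∎

**Example 1.** Let $\mu=\delta_c=\sqrt2\,h$, $\delta_b=0$, $h\to0$, and

$$A_0=\begin{pmatrix}1&1\\0&0\end{pmatrix},\quad b=b_0=\begin{bmatrix}2\\0\end{bmatrix},\quad c_0=\begin{bmatrix}1\\1\end{bmatrix},\quad A=\begin{pmatrix}1&1\\h&h\end{pmatrix},\quad c=\begin{bmatrix}1+h\\1-h\end{bmatrix}.$$

Here $x_0=(1,1)^{\mathrm T}$ and $u_0=(1,0)^{\mathrm T}$. These are the data (20) with $\eta=(0,1)^{\mathrm T}$ and $\xi=\xi'=(1,-1)^{\mathrm T}/\sqrt2$. Every solution of $R$ satisfies

$$\|x-x_0\|=\big(2^{-1/2}+o(1)\big)h^{2/3}.\tag{22}$$

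To see this, take $r=h^{2/3}/2$ and $\sigma=\theta h^{4/3}$ with a fixed $\theta\in(0,1)$, and put

$$x'=\begin{bmatrix}1+r\\1-r\end{bmatrix},\quad u'=\begin{bmatrix}1-\sigma\\0\end{bmatrix},\quad F'=\frac{hr}{1+r^2}\begin{pmatrix}1-r&-1-r\\r-1&1+r\end{pmatrix},\quad q'=-\sigma c_0+F'^{\mathrm T}u'.$$

Conditions (4) and the tests (5) hold for small $h$. Letting $\theta\to1$, we get $G\ge(3/2-o(1))h^{4/3}$.

On the other hand, every solution has $\eta^{\mathrm T}Fx=0$, so (5) becomes $\|F+h\eta(x-x_0)^{\mathrm T}\|\le ht_x$. The first row of $F$ therefore has norm at most $ht_x$, and $\alpha\le2ht_x$. Since $v=0$,

$$\gamma^2\le2h(q_1-q_2)\le\big(2^{3/2}+o(1)\big)h^2t_x.$$

Using (4) and the bound $t_x=O(h^{2/3})$ of Theorem 1, we find

$$G\le-(q_1+q_2)-t_x^2+O(\alpha)\le2^{5/4}h\,t_x^{1/2}-t_x^2+o(h^{4/3}).$$

The function $2^{5/4}h\,t_x^{1/2}-t_x^2$ attains its maximum $\tfrac32h^{4/3}$ only at $t_x=2^{-1/2}h^{2/3}$. This proves (22).

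## 5 The exact order of accuracy for an arbitrary proper pair

The conditions of Section 4 are also necessary.

**Theorem 3.** Let the exact pair be proper. If Condition X fails, then $\Delta_x\lesssim\varepsilon$. If Condition U fails, then $\Delta_u\lesssim\varepsilon$. If $x_0\ne0$ and $u_0\ne0$, then (2) holds, where $\chi_X$ and $\chi_U$ are the indicators of Conditions X and U.

**Proof.** Let $e_j$ denote a coordinate vector. We pass to subsequences without further mention.

*The primal error.* Suppose that $\varepsilon\to0$ and $\|x-x_0\|/\varepsilon\to\infty$ along a sequence of solutions. We derive Condition X.

By Theorem 1 and Lemma 3, $x_0$, $u_0$ and $F$ are nonzero, and $\|\zeta_x\|/\varepsilon\to\infty$. By (7), $\zeta_x/\|\zeta_x\|$ tends to a unit vector $\xi\in P$ with $x_0^{\mathrm T}\xi=0$.

By (10), $\alpha\|y\|/\varepsilon\to\infty$. Therefore (12) forces $s=\gamma$, and (9), (11) and (12) give

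$$\nu_cs\lesssim1,\qquad\alpha\|d\|\lesssim\varepsilon,\qquad\alpha\|y\|\lesssim\mu\|d\|,\qquad\|d\|\to\infty.\tag{23}$$

By (7), $\alpha\|y\|t^2\lesssim\mu\|d\|s\lesssim\varepsilon^2$. As $t\ge\varepsilon$, it follows that $\alpha\|y\|\lesssim1$ and $\|y\|t\lesssim\varepsilon/\alpha$. Also $\nu_A\lesssim\|y\|/\mu$, so $\nu_A\alpha\lesssim\|d\|\lesssim\varepsilon/\alpha$. Thus (9) becomes

$$\nu_cE_c=d+O(1),\qquad\nu_AE_A=yx_0^{\mathrm T}+O(\varepsilon/\alpha).\tag{24}$$

From (8) we get

$$A_0d=O(1),\qquad d_j=0\ \text{ if }v_{0j}>0,\qquad(A_0^{\mathrm T}y)_j=O(1)\ \text{ if }x_{0j}>0.\tag{25}$$

In particular, $c_0^{\mathrm T}d=u_0^{\mathrm T}A_0d=O(1)$. We claim that, along the sequence,

$$d_j\ge-O(1),\qquad(A_0^{\mathrm T}y)_j\ge-O(\varepsilon/\alpha)\qquad(j\in J).\tag{26}$$

Put $\sigma=Ks$ and $u'=(1-\sigma)u_0$, where $K$ is a large constant. If either assertion fails, we construct an admissible point which shows that $G\ge\sigma\|u_0\|^2-o(s)$. For large $K$ this contradicts (7).

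Suppose that $d_j\to-\infty$. The point $(x_0,u')$ satisfies (4) with $F'=0$, $p'=0$ and $q'=-\sigma(c_0+e_j)$. By (23) and (24),

$$\langle q',\nu_cE_c\rangle=\sigma\big(|d_j|+O(1)\big),\qquad\nu_c\|q'\|^2\lesssim K\sigma.$$

So the test (5) eventually holds, and the point is admissible.

Suppose next that $(A_0^{\mathrm T}y)_j\,\alpha/\varepsilon\to-\infty$. Let $d/\|d\|\to\bar d$. Since $A_0\bar d=0$, the vectors $x_0$ and $\bar d$ are linearly independent. Choose a matrix $W$ with $Wx_0=-A_0e_j$ and $u_0^{\mathrm T}W\bar d=1$. Put

$$\tau=K^2\sigma/\|d\|=o(s),\qquad x'=x_0+\tau e_j.$$

Then $(A_0+\tau W)x'=b_0+O(\tau^2)$. By Lemma 1 there is $F'=\tau W+O(\tau^2)$ with $(A_0+F')x'=b_0$. The point $(x',u')$ satisfies (4) with $p'=0$ and $q'=-\sigma c_0+F'^{\mathrm T}u'$. By (23), $\tau\|y\|/\mu\lesssim K^3\varepsilon/\alpha$. Hence (24) gives

$$\langle q',\nu_cE_c\rangle\ge\sigma\big(K^2/2-O(1)\big),\qquad\nu_c\|q'\|^2\lesssim K\sigma,$$

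$$\langle F',\nu_AE_A\rangle\ge\tau\big(|(A_0^{\mathrm T}y)_j|-O(K^3\varepsilon/\alpha)\big),\qquad\nu_A\|F'\|^2\lesssim\tau K^3\varepsilon/\alpha.$$

For a large fixed $K$, both tests eventually hold. This proves (26).

By (25), (26) and Lemma 2,

$$d=d^*+O(1),\quad d^*\in P,\qquad\qquad y=y^*+O(\varepsilon/\alpha),\quad y^*\in Q.$$

Since $\alpha\|y\|/\varepsilon\to\infty$, we have $y^*\ne0$, so $Q\ne\{0\}$. Condition X can now fail only if $P$ is the ray generated by $\xi$ and $Q$ is the ray generated by $u_0$.

In that case $\zeta_x=\|\zeta_x\|\xi$, and $y^*=\rho u_0$ with $0<\rho\lesssim\|y\|$. As $\|y\|t\lesssim\varepsilon/\alpha$, we have $y=\rho u+O(\varepsilon/\alpha)$. By (10),

$$\rho\,u^{\mathrm T}F\xi\le-\|\zeta_x\|+O(\varepsilon)<0.$$

The vector $d^*$ is a nonnegative multiple of $\xi$, so $(u^{\mathrm T}Fd)_+=O(\alpha)$. Then (11) gives $\alpha\|y\|=O(\varepsilon)$, a contradiction. Hence Condition X holds.

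*The dual error.* Suppose that $\|u-u_0\|/\varepsilon\to\infty$. As before, $x_0,u_0,F$ are nonzero, and $\zeta_u/\|\zeta_u\|$ tends to a unit vector of $Q$ orthogonal to $u_0$. It remains to show that $P\ne\{0\}$.

The derivation of (23) and (24), with the two sides exchanged, gives $s=\beta$ and

$$\alpha\|d\|/\varepsilon\to\infty,\qquad\nu_bs\lesssim1,\qquad\alpha\|y\|\lesssim\varepsilon,\qquad\alpha\|d\|\lesssim\mu\|y\|,\qquad\|y\|\to\infty,$$

$$\nu_A\lesssim\|d\|/\mu,\qquad\nu_bE_b=-y+O(1),\qquad\nu_AE_A=-u_0d^{\mathrm T}+o(\|d\|).$$

Multiplying the first relation in (8) by $x_0$ gives $b_0^{\mathrm T}y=O(1)$. Let $y/\|y\|\to\bar y$ and $d/\|d\|\to\bar d$. By (8), $A_0\bar d=0$, and $\bar d_j=0$ whenever $v_{0j}>0$. So either $\bar d\in P$, as required, or $\bar d_j<0$ for some $j\in J$.

In the second case put $\sigma=Ks$, $\tau=K^2\sigma/\|y\|$ and

$$W=u_0e_j^{\mathrm T}/\|u_0\|^2-\bar y\,b_0^{\mathrm T}A_0,\qquad u'=u_0+\tau(\bar y^{\mathrm T}u_0)b_0,\qquad x'=(1-\sigma)x_0.$$

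Here $\tau=o(s)$, and $\tau=o(\mu)$ because $\mu\|y\|/\varepsilon\to\infty$. Direct calculation gives

$$Wx_0=-\|b_0\|^2\bar y,\qquad u_0^{\mathrm T}W\bar d=\bar d_j,\qquad(A_0+\tau W)^{\mathrm T}u'=c_0+v_0+\tau e_j+O(\tau^2).$$

Lemma 1, applied to the transpose, provides $F'=\tau W+O(\tau^2)$ for which the last remainder vanishes. The point $(x',u')$ satisfies (4) with $q'=0$ and $p'=-\sigma b_0+F'x'$. Moreover,

$$\langle p',\nu_bE_b\rangle\ge\sigma\big(K^2\|b_0\|^2/2-O(1)\big),\qquad\nu_b\|p'\|^2\lesssim K\sigma,$$

$$\langle F',\nu_AE_A\rangle=\tau\|d\|\big(|\bar d_j|+o(1)\big),\qquad\nu_A\|F'\|^2=o(\tau\|d\|).$$

For a large fixed $K$ the point is eventually admissible. Then $G\ge Ks\|x_0\|^2-o(s)$, contrary to (7). Hence Condition U holds.

*Formula (2).* The upper bound follows from Theorem 1 and the two assertions just proved. In view of Theorem 2, the lower bound reduces to $\Delta_x+\Delta_u\gtrsim\varepsilon$. Take error-free data. The correction

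$$F'=\mu A_0/\|A_0\|,\qquad p'=-\delta_bb_0/\|b_0\|,\qquad q'=-\delta_cc_0/\|c_0\|$$

makes the point

$$x'=\frac{1-\delta_b/\|b_0\|}{1+\mu/\|A_0\|}\,x_0,\qquad u'=\frac{1-\delta_c/\|c_0\|}{1+\mu/\|A_0\|}\,u_0$$

admissible. Therefore $t\ge\|z_0\|-\|z\|\gtrsim\varepsilon$. ∎

If the optimal value $b_0^{\mathrm T}u_0$ is nonzero, then $x_0\ne0$, $u_0\ne0$ and $u_0\notin Q$. Theorem 3 then takes a simpler form.

**Corollary 2.** Let the exact pair be proper with nonzero optimal value, and let $\mu=\delta_b=\delta_c$. Then $\Delta_x+\Delta_u\asymp\varepsilon^{2/3}$ if both of the following hold:

1) each of the two programs has more than one optimal solution;

2) the exact pair has a solution $z^*\ne z_0$ with $\langle z^*-z_0,z_0\rangle=0$.

Otherwise $\Delta_x+\Delta_u\asymp\varepsilon$.

For instance, if the rows of $A_0$ are linearly dependent, then the dual optimal set contains a line through $u_0$ orthogonal to $u_0$. Thus the order is $2/3$ for every balanced transportation problem, written with all its equations, that has a nonzero optimal value and more than one optimal plan. The next example shows that the loss also occurs for matrices of full row rank.

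**Example 2.** Let

$$A_0=\begin{pmatrix}1&1&0&0\\0&0&1&-1\end{pmatrix},\qquad b_0=\begin{bmatrix}2\\0\end{bmatrix},\qquad c_0=(1,1,-1,-1)^{\mathrm T}.$$

The matrix has full row rank and both programs are strictly feasible, so every nearby pair is proper. The optimal sets are segments with midpoints $x_0=(1,1,0,0)^{\mathrm T}$ and $u_0=(1,0)^{\mathrm T}$. Conditions X and U both hold, and

$$\Delta_x+\Delta_u\asymp\varepsilon+(\mu\delta_c)^{1/3}+(\mu\delta_b)^{1/3}.$$

Now take $c_0=(1,1,1,-2)^{\mathrm T}$. The primal optimal set is unchanged, while the dual one becomes $\{1\}\times[1,2]$, with $u_0=(1,1)^{\mathrm T}$. Condition X holds and Condition U fails. For equal error bounds, $\Delta_x\asymp\varepsilon^{2/3}$ and $\Delta_u\lesssim\varepsilon$.
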